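\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}

\begin{document}
\title{\bf When Does Bootstrap Individualized Grouping\\ Beat the Individual Estimator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individualized group learning (iGroup) pools noisy estimates from many individuals. Its weight function depends on the unknown population distribution and is in practice replaced by a bootstrap version. We ask whether the resulting estimator improves on the individual estimator in every population. For Gaussian estimates in $\R^d$ and a Gaussian bootstrap, its large-population limit is one step of the mean shift algorithm, which is never the Bayes rule. We prove that this limit nevertheless lowers the overall risk for every population when $d=1$, and that it can raise the risk when $d$ is large. We then locate the transition. Let $\tau\leqslant1$ be the ratio of the resampling variance to the noise variance, and apply Tweedie's formula to the density of the resampled estimates. This lowers the risk for every population if $\tau\lesssim(d\log d)^{-1/2}$, and raises it for some population if $\tau\gtrsim(\log d/d)^{1/2}$. The critical bandwidth of kernel empirical Bayes denoising is therefore $d^{-1/4}$ times the noise level, up to logarithmic factors. Finally, we give a square-root modification of the weights that lowers the risk in every dimension and at every bandwidth.
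\end{abstract}

\noindent{\bf Keywords:} Individualized Inference, Bootstrap, Empirical Bayes, Mean Shift, Tweedie's Formula, Fisher Information

\section{Introduction}
A data set with many individuals and few observations on each invites pooling. The least one can ask of a pooling method is that it does better, on average over the population, than leaving each individual alone. Since the population is unknown, such an assurance is most useful when it requires nothing of the population.

The iGroup method of \citet{cai2019} estimates the parameter $\theta_0$ of a target individual by a weighted average of individual estimates $\hat\theta_0,\dots,\hat\theta_K$. Its weight is built from the joint density of two independent estimates of the same parameter. With this weight the average converges to the Bayes estimator as $K\to\infty$. Each individual supplies only one estimate, so Cai, Chen and Xie obtain a pair by bootstrapping. The replicates are centered at $\hat\theta_k$ rather than $\theta_k$, and this discrepancy does not shrink as $K$ grows. Yet in their time series experiment the bootstrap estimator beat the individual estimator in every replication. Must bootstrap grouping always help?

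We answer this question for Gaussian estimates of a $d$-dimensional parameter. The bootstrap estimator converges to Tweedie's formula evaluated at an oversmoothed marginal density. For a scalar parameter it beats the individual estimator in every population. In high dimension it does not. The guarantee returns if the resampling variance is reduced, and for Tweedie's formula the critical variance is $d^{-1/2}$ up to logarithmic factors. The guarantee also returns, with the ordinary bootstrap and in all dimensions, after a change of weights.

Several lines of work are related. The limit rule is a step of the mean shift algorithm of \citet{fukunaga1975}. \citet{xiang2016} show that, for small bandwidths, such a step moves mass toward regions of high density. \citet{smart2026} take many small steps and recover the posterior mean for a class of priors that contains the Gaussians. Kernel versions of Tweedie's formula with vanishing bandwidth are studied by \citet{brown2009} and \citet{wibisono2024}, and nearly parametric regret bounds for other empirical Bayes rules are given by \citet{jiang2009} and \citet{chen2026}. These are additive error bounds under tail or smoothness conditions. They do not settle our question, because the gain available from pooling can be arbitrarily small. Moreover, \citet{wibisono2024} pass from the smoothed to the unsmoothed law at the price of a factor $e^{O(d\tau)}$, where $\tau$ is the smoothing variance. Our bounds are relative to the Fisher information, hold for all priors, and extend from $\tau\approx1/d$ to the critical scale. We know of no earlier result of this kind at a fixed bandwidth.

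Section \ref{sec:framework} describes the model and identifies the bootstrap limit. Section \ref{sec:theory} states the main results, Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{General Framework}\label{sec:framework}
\subsection{Problem setup}
Let $\phi_s$ be the density of $N(0,sI_d)$ and write $P_sg=\phi_s*g$. We work under two assumptions.

\begin{assump}[Gaussian estimates]
The pairs $(\theta_k,\hat\theta_k)$, $k=0,\dots,K$, are independent, with $\theta_k\sim\pi$ and $\hat\theta_k\mid\theta_k\sim N(\theta_k,I_d)$. The prior $\pi$ is an arbitrary probability measure on $\R^d$.
\end{assump}

\begin{assump}[Gaussian bootstrap]
Given the data, the replicates $\hat\theta_k^{(1)},\hat\theta_k^{(2)}$ are independent $N(\hat\theta_k,\tau I_d)$ vectors, where $0<\tau\leqslant1$.
\end{assump}

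Any known common noise level reduces to this case by scaling. If $\hat\theta_k$ is the mean of $n$ Gaussian observations, Assumption 2 describes the parametric bootstrap with resample size $n/\tau$. The ordinary bootstrap has $\tau=1$. The marginal densities of an estimate and of a replicate are
\[
m=\pi*\phi_1,\qquad f=P_\tau m .
\]
The overall risk of a rule $\delta$ is $R(\delta)=\E|\delta(\hat\theta_0)-\theta_0|^2$. The individual estimator has risk $d$. The risk is minimized by the target estimator $\Theta_0(x)=x+\nabla\log m(x)$, which is Tweedie's formula for the posterior mean \citep{robbins1956,efron2011}.

\subsection{Aggregated estimation with bootstrap weights}
The kernel estimates in Section 2.3 of \citet{cai2019} estimate the joint density of the two replicates and the marginal density of the original estimates. Without exogenous variables, their population version is the weight
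\[
w^*(y,x)=\frac{\int\phi_\tau(y-u)\phi_\tau(x-u)m(u)\,du}{m(y)\,m(x)} .
\]
We consider the iGroup estimator with this weight, and also a kernel average that needs no density estimate:
\[
\hat\theta_0^{(c)}=\frac{\sum_{k=0}^K w^*(\hat\theta_k,\hat\theta_0)\,\hat\theta_k}{\sum_{k=0}^K w^*(\hat\theta_k,\hat\theta_0)},
\qquad
\bar\theta_0=\frac{\sum_{k=0}^K \phi_\tau(\hat\theta_k-\hat\theta_0)\,\hat\theta_k}{\sum_{k=0}^K \phi_\tau(\hat\theta_k-\hat\theta_0)} .
\]
Their limits belong to the family
\[
\delta_{\tau,\eta}(x)=x+\eta\,\nabla\log f(x),\qquad 0<\eta\leqslant1 .
\]

\begin{prop}\label{prop:limit}
For every $\pi$, both $\hat\theta_0^{(c)}$ and $\bar\theta_0$ converge almost surely to $\delta_{\tau,\tau}(\hat\theta_0)$ as $K\to\infty$, and $\E|\bar\theta_0-\delta_{\tau,\tau}(\hat\theta_0)|^2\to0$. There is no $\pi$ for which $\delta_{\tau,1}=\Theta_0$.
\end{prop}

The ordinary bootstrap thus leads to $\delta_{1,1}$, which is not the target estimator. The estimator $\hat\theta_0+(\eta/\tau)(\bar\theta_0-\hat\theta_0)$ converges in mean square to $\delta_{\tau,\eta}(\hat\theta_0)$. For $\eta=1$ it is Tweedie's formula applied to a kernel density estimate with bandwidth $\sqrt\tau$. For a given $\pi$, each strict risk inequality for $\delta_{\tau,\eta}$ below therefore holds for this estimator at all sufficiently large $K$.

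\section{Theoretical Results}\label{sec:theory}
\subsection{Risk decomposition}
Define
\[
\I=\int f\,|\nabla\log f|^2,\qquad J=\int m\,|\nabla\log f|^2,\qquad A=\int m\,\frac{\Delta f}{f}.
\]
The Fisher information $\I$ of a replicate is strictly positive.

\begin{prop}\label{prop:risk}
For every $\pi$ these quantities are finite, and
\begin{gather}
R(\delta_{\tau,\eta})-d=2\eta A-\eta(2-\eta)J\leqslant\eta(2A-J),\label{eq:risk}\\
J\geqslant(1+\tau)^{d/2}e^{-\tau(d+2)/2}\,\I .\label{eq:J}
\end{gather}
\end{prop}

The term $A$ would vanish if $m$ were equal to $f$. It is the price of resampling. Every rule $\delta_{\tau,\eta}$ improves on the individual estimator when $A<J/2$.

\subsection{Case 1: A scalar parameter}
\begin{thm}\label{thm:scalar}
Let $d=1$. For every $\pi$ and all $\tau,\eta\in(0,1]$,
\[
R(\delta_{\tau,\eta})\leqslant 1-\eta\,\I/6<1 .
\]
\end{thm}

In particular the ordinary bootstrap always helps for a scalar parameter. Risks add over independent coordinates, so it also helps in any dimension when $\pi$ is a product measure.

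\subsection{Case 2: A vector parameter}
The proof of Theorem \ref{thm:scalar} uses uniform bounds that grow exponentially in $d\tau$. The same is true of the ratio $m/f$, which can be as large as $(1+\tau)^{d/2}$. Even so, the conclusion survives far beyond $\tau\approx1/d$.

\begin{thm}\label{thm:safe}
There is an absolute constant $c_0>0$ with the following property. If
\[
\tau\leqslant \frac{c_0}{\sqrt{d\log(2d)}},
\]
then $R(\delta_{\tau,\eta})\leqslant d-\eta\,\I/4<d$ for every $\pi$ on $\R^d$ and every $\eta\in(0,1]$.
\end{thm}

The power of $d$ cannot be improved.

\begin{thm}\label{thm:harm}
There is an absolute constant $c_1$ with the following property. If $\tau,\eta\in(0,1]$ satisfy
\[
\eta\tau\geqslant c_1\sqrt{\frac{\log(2d)}{d}},
\]
then $R(\delta_{\tau,\eta})>d$ for some compactly supported $\pi$ on $\R^d$.
\end{thm}

With $\tau=\eta=1$, Theorem \ref{thm:harm} shows that the ordinary bootstrap can hurt in every sufficiently large dimension. With $\eta=1$, or any other fixed step size, the two theorems determine the critical $\tau$ within a factor of order $\log d$. The critical bandwidth is $\sqrt\tau=d^{-1/4+o(1)}$, and the critical resample size is $nd^{1/2+o(1)}$.

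The population in Theorem \ref{thm:harm} has three parts: a flat background, Gaussian clusters, and a light subpopulation on a sparse set of points. In a certain region near each cluster, the cluster supplies most of the original estimates while the sparse subpopulation supplies most of the replicates. There the rule pulls cluster members toward points unrelated to their parameters. Elsewhere the background masks the cluster, so there is too little gain to offset this loss.

\subsection{Case 3: Square-root weights}
Give each replicate $u=\hat\theta_k^{(1)}$ the weight $\phi_s(u-x)/\sqrt{f(u)}$. The same normalization appears, for a different purpose, in \citet{coifman2006}. By the law of large numbers, the weighted average of the replicates tends to $x+s\nabla\log P_s\sqrt f(x)$. Multiplying this correction by $2/s$ and averaging over $s$ gives
\[
\delta^\circ_\tau(x)=x+\frac2\tau\int_0^\tau\nabla\log P_s\sqrt f\,(x)\,ds .
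\]
Like $\delta_{\tau,1}$, which corresponds to $s=0$, this rule depends on the population only through $f$.

\begin{thm}\label{thm:root}
For every $d$, every $\tau>0$ and every $\pi$ with finite second moment,
\[
R(\delta^\circ_\tau)\leqslant d+\frac4\tau\log\int\sqrt f\;P_\tau\sqrt f<d .
\]
\end{thm}

\section{Example}\label{sec:example}
Let $\pi=N(0,I_d)$ and $\tau=1$, so that $m=\phi_2$ and $f=\phi_3$. Each rule above has the form $(1-c)x$, with risk $d(1-2c+2c^2)$. Table \ref{tab} shows that in this population the square-root weights cost little.

\begin{table}[!ht]
\centering
\begin{tabular}{|c|cccc|}
\hline
Rule & Individual & Target $\Theta_0$ & Bootstrap $\delta_{1,1}$ & Square-root $\delta_1^\circ$\\
\hline
$c$ & $0$ & $1/2$ & $1/3$ & $2\log(7/6)$\\
$R/d$ & $1$ & $0.500$ & $0.556$ & $0.573$\\
\hline
\end{tabular}
\caption{Risk per coordinate in a standard normal population.}\label{tab}
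\end{table}

\section{Conclusion and Discussion}\label{sec:conclusion}
With a fixed amount of data per individual, bootstrap weights do not deliver the Bayes estimator. They do deliver an improvement in every population when the parameter is scalar, or when the resampling variance is somewhat below $d^{-1/2}$. Square-root weights remove the restriction on the dimension.

Our results concern Gaussian estimates, a Gaussian bootstrap and the limit $K\to\infty$. They do not cover resampling with replacement from a small sample. Theorem \ref{thm:harm} determines the sign of the excess risk, and the loss in its example is very small. Three questions remain open: the exact logarithmic factor in the critical bandwidth; the smallest $d\geqslant2$ in which $\delta_{1,1}$ can hurt; and the threshold for the unscaled rule $\delta_{\tau,\tau}$, which our theorems place between $d^{-1/2}$ and $d^{-1/4}$ up to logarithms.

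\renewcommand\refname{Bibliography}
\appendix
\section*{Appendix: Notation and a Lemma}
In this section and in the proofs of Theorems \ref{thm:scalar}--\ref{thm:harm}, we rescale space by $(1+\tau)^{-1/2}$. This multiplies $A$, $J$ and $\I$ by the same positive factor. For the rescaled prior put
\[
f_r=\pi*\phi_{1-r}\quad(r<1),\qquad t=\frac{\tau}{1+\tau}\leqslant\frac12 .
\]
Then $f=f_0$, $m=f_t$, $P_sf_r=f_{r-s}$ and $\partial_rf_r=-\frac12\Delta f_r$. Write
\[
\psi=\sqrt f,\qquad a=\nabla\log f,\qquad \lambda_r=\Delta f_r/f_r,\qquad h=\lambda_0,
\]
so that $\Delta\log f=h-|a|^2$. At a point $x$, let $\langle\cdot\rangle_r$ denote the average over $z=\theta-x$ under the law proportional to $\phi_{1-r}(\theta-x)\pi(d\theta)$. Differentiation gives
\begin{equation}\label{eq:post}
a=\langle z\rangle_0,\quad
\nabla^2\log f=\langle zz^T\rangle_0-aa^T-I_d\succeq-I_d,\quad
\lambda_r=\frac{\langle|z|^2\rangle_r}{(1-r)^2}-\frac d{1-r}.
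\end{equation}
Since $m\leqslant2^{d/2}f$, it follows that
\begin{equation}\label{eq:dom}
(m+f)\big(|h|+|a|^2+\|\nabla^2\log f\|\big)\leqslant C_d\;\pi*\big\{(1+|\cdot|^2)\phi_1\big\},
\end{equation}
and the right side is integrable. By dominated convergence, the values of $A,J,\I$ for $\pi$ conditioned on a large ball tend to those for $\pi$. It therefore suffices to prove \eqref{eq:J} and Theorems \ref{thm:scalar} and \ref{thm:safe} for compactly supported $\pi$, which we assume in those proofs. Then $\log f$ and its derivatives grow polynomially, and each $f_r$ has Gaussian tails. This justifies the differentiations and integrations by parts below. Set
\[
A_r=\int f_rh,\qquad J_r=\int f_r|a|^2 .
\]
Then $A_0=0$, $A_t=A$, $J_0=\I$, $J_t=J$ and
\begin{equation}\label{eq:Aprime}
-2A_r'=\int h\,\Delta f_r=\int\frac{\Delta f_r\;P_r\Delta f_r}{f}.
\end{equation}
The first part of the following lemma is a nonlocal analogue of the IMS localization formula \citep{cycon1987}.

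\begin{lem}\label{lem}
Let $s>0$. If $g\geqslant0$, or if $g/f$ is bounded, then
\begin{equation}\label{eq:sym}
\int\frac{g\,P_sg}{f}=\Big\|P_{s/2}\frac g\psi\Big\|_2^2
+\frac12\iint\phi_s(x-y)\frac{g(x)g(y)}{f(x)f(y)}\{\psi(x)-\psi(y)\}^2dx\,dy .
\end{equation}
Moreover,
\begin{equation}\label{eq:dir}
\int\big(\sqrt{P_sf}-\psi\big)^2\leqslant\iint\phi_s(x-y)\{\psi(x)-\psi(y)\}^2dx\,dy\leqslant\frac{s\,\I}4 .
\end{equation}
\end{lem}
\begin{proof}
For \eqref{eq:sym}, write the left side as a double integral, symmetrize, and use
\[
\frac1{2f(x)}+\frac1{2f(y)}=\frac1{\psi(x)\psi(y)}+\frac{\{\psi(x)-\psi(y)\}^2}{2f(x)f(y)} .
\]
The first inequality in \eqref{eq:dir} is the triangle inequality in $L^2(\phi_s(x-y)dy)$. The second follows from Plancherel's theorem, $2(1-e^{-s|\xi|^2/2})\leqslant s|\xi|^2$ and $\|\nabla\psi\|_2^2=\I/4$.
\end{proof}

\section*{Proof of Theorem \ref{thm:scalar}}
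For $0<r\leqslant t$ and $u=z^2/(1-r)$ we have
\[
\frac{f_r''}{f}=(1-r)^{-3/2}\big\langle(u-1)e^{-ru/2}\big\rangle_0,\qquad
-1\leqslant(u-1)e^{-ru/2}\leqslant\frac2{er}.
\]
The product of the values of $f_r''/f$ at any two points is therefore at least $-2(1-r)^{-3}/(er)$. Apply \eqref{eq:sym} with $g=f_r''$ and $s=r$, and drop the squared norm. By \eqref{eq:Aprime} and \eqref{eq:dir},
\[
2A_r'\leqslant\frac12\cdot\frac{2}{er(1-r)^3}\cdot\frac{r\I}4=\frac{\I}{4e(1-r)^3}.
\]
Integrating up to $t\leqslant1/2$ gives $2A\leqslant3\I/(8e)<0.138\,\I$. By \eqref{eq:J}, $J\geqslant\sqrt2\,e^{-3/2}\I>0.315\,\I$ for $\tau\leqslant1$. Hence $2A-J\leqslant-\I/6$, and \eqref{eq:risk} completes the proof. \qed

\section*{Proof of Theorem \ref{thm:safe}}
Let $L=\log(2d)\leqslant d$. Let $B$ be a large absolute constant, and put
\[
c_0=B^{-2},\qquad M=B\sqrt{dL}.
\]
Then $Mt\leqslant1/B$, $4dt\leqslant M$, $t\leqslant1/10$ and $e^{dt^2}\leqslant2$. The letter $C$ denotes absolute constants that do not depend on $B$. We prove that $A\leqslant CJ/B$.

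The plan is to apply \eqref{eq:sym} to the positive part of $Mf_r-\Delta f_r$, for which the double integral has a favorable sign. For $0\leqslant r\leqslant t$ write $Mf_r-\Delta f_r=g_r-q_r$, where
\begin{gather*}
g_r=(M-\lambda_r)_+f_r,\qquad q_r=(\lambda_r-M)_+f_r=\int_M^\infty q_{r,H}\,dH,\\
q_{r,H}=f_r\mathbf 1\{\lambda_r>H\}.
\end{gather*}
Steps 1--4 control the terms that involve $q_r$.

\medskip\noindent\textbf{Step 1: comparison of noise levels.}
Let $0\leqslant r\leqslant t$ and $1-r+s>0$, and suppose that $y=s/(1-r+s)\leqslant1/2$. Here $s$ may be negative. We have
\[
\frac{f_{r-s}}{f_r}=(1-y)^{d/2}\Big\langle\exp\frac{y|z|^2}{2(1-r)}\Big\rangle_r .
\]
Jensen's inequality, \eqref{eq:post} and $\log(1-y)+y\geqslant-y^2$ give
\begin{equation}\label{eq:harnack}
\log\frac{f_{r-s}}{f_r}\geqslant\frac{(1-r)y\lambda_r}2-\frac{dy^2}2 .
\end{equation}
This has three pointwise consequences.
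\begin{itemize}
\item[(a)] Where $\lambda_r\leqslant0$, we have $f_r\leqslant2e^{-s|\lambda_r|/2}f_{r+s}$ for $0\leqslant s\leqslant t$.
\item[(b)] Where $\lambda_r\geqslant-Z$ with $Z\geqslant0$, we have $f_r\leqslant2e^{tZ/2}f$.
\item[(c)] Where $\lambda_r>M$, we have $f_r\leqslant f_{r-s}$ for $0\leqslant s\leqslant r$.
\end{itemize}
By (a) and (b), $f_r\leqslant2(m+f)$ everywhere. By \eqref{eq:J}, $J\geqslant e^{-d\tau^2/4-\tau}\I$. Hence
\begin{equation}\label{eq:Jr}
\I\leqslant2J,\qquad J_r\leqslant6J\quad(0\leqslant r\leqslant t).
\end{equation}

\medskip\noindent\textbf{Step 2: the mass of $q_{r,H}$.}
Let $H\geqslant M$. The average $\langle|z|^2\rangle_r$ is nonincreasing in $r$, because increasing $r$ tilts the law by a decreasing function of $|z|^2$. On $\{\lambda_r>H\}$ we therefore have $h\geqslant(1-r)^2H-rd\geqslant H/2$. Apply \eqref{eq:harnack} at level $0$ with $y=\frac12\sqrt{L/d}$, so that $s\leqslant1$. On the same set,
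\[
\log\frac{P_sf}{f}\geqslant\frac L8\Big(\frac{BH}M-1\Big)\geqslant\omega:=\frac{BLH}{10M},
\]
and $f_r\leqslant f$ by (c). Now \eqref{eq:dir} gives
\[
\int q_{r,H}\leqslant\frac{\I}{4(e^{\omega/2}-1)^2}\leqslant\varepsilon(H):=e^{-BLH/(10M)}\,\I .
\]
Since $M\leqslant Bd$, for large $B$ and all $d\geqslant1$ we obtain
\begin{equation}\label{eq:tail}
(M+2d)\int_M^\infty e^{LH/M}\varepsilon(H)\,dH\leqslant(M+2d)M(2d)^{1-B/10}\,\I\leqslant\frac\I B .
\end{equation}

\medskip\noindent\textbf{Step 3: a stopping argument.}
Let $\Xi=|a|^2+(h-M)_+$. We claim that, for $H\geqslant M$,
\begin{equation}\label{eq:stop}
\frac{P_rq_{r,H}}f\leqslant C\,P_r\Big(\frac{q_{r,H}}f\Big)+C\int_0^rP_s\Xi\,ds .
\end{equation}
Let $W$ be a Brownian motion started at $x$, and let $\sigma$ be the first time that $f(W_s)=ef(x)$. The process $P_{r-s}q_{r,H}(W_s)$, $0\leqslant s\leqslant r$, is a bounded martingale. It is at most $f(W_s)$, because $q_{r,H}\leqslant f_{r-s}$ by (c). Stopping it at $\sigma\wedge r$ gives
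\[
P_rq_{r,H}(x)\leqslant ef(x)\big\{\Pr(\sigma\leqslant r)+P_r(q_{r,H}/f)(x)\big\}.
\]
By It\^o's formula and $Mt\leqslant1$, for $s\leqslant r$,
\[
\log\frac{f(W_s)}{f(x)}\leqslant\int_0^sa(W_u)\cdot dW_u+\frac12+\frac12\int_0^r(h-M)_+(W_u)\,du .
\]
If $\sigma\leqslant r$, then either the stochastic integral reaches $1/4$ or the last integral is at least $1/2$. The inequalities of Doob and Markov give $\Pr(\sigma\leqslant r)\leqslant16\int_0^rP_s\Xi(x)\,ds$. This proves \eqref{eq:stop}.

\medskip\noindent\textbf{Step 4: the cross term.}
Define
\[
T_1=\int_0^t\!\!\int\frac{g_r\,P_rq_r}f\,dx\,dr,\qquad T_2=\int\frac{m\,P_tq_t}{f}.
\]
We show that $T_1\leqslant CJ/B$. The quantity $T_2$ is finite because $m/f$ is bounded. Since $(h-M)f=P_t(\Delta f_t-Mf_t)\leqslant P_tq_t$, we have
\begin{equation}\label{eq:Xi}
\int m\,\Xi\leqslant J+T_2 .
\end{equation}
Fix $H\geqslant M$ and consider the contribution of $q_{r,H}$ to $T_1+T_2$. Put $Z=BLH$, so that $Z\geqslant M$ and $tZ\leqslant LH/M$. We split the $x$-integrals into two regions, taking $r=t$ in the case of $T_2$.

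On $\{\lambda_r\geqslant-Z\}$, (b) gives $g_r/f\leqslant4Ze^{tZ/2}$ and $f_r/f\leqslant2e^{tZ/2}$. This region contributes at most
\[
(4tZ+2)e^{tZ/2}\varepsilon(H)\leqslant Ce^{LH/M}\varepsilon(H).
\]

The region $\{\lambda_r<-Z\}$ is empty when $H\geqslant2d$, because $\lambda_r\geqslant-2d$. For $H<2d$ put
\[
w_r=g_r\mathbf 1\{\lambda_r<-Z\},\qquad \tilde w=m\mathbf 1\{\lambda_t<-Z\},
\]
and integrate \eqref{eq:stop} against these weights, using the symmetry of $P_s$. We have $w_r\leqslant2|\lambda_r|f_r\leqslant4df_r$ on the region, so $P_rw_r\leqslant4df$. Also $P_t\tilde w\leqslant f$. The first term of \eqref{eq:stop} thus contributes at most $Cd\,\varepsilon(H)$.

For the second term, let $0<s\leqslant r$ and $u=t-r+s\leqslant t$. By (a),
\[
w_r\leqslant4\sup_{\lambda\geqslant Z}\big(\lambda e^{-u\lambda/2}\big)\,f_{t+s}\leqslant\frac6ue^{-uZ/4}f_{t+s},
\qquad \tilde w\leqslant2e^{-sZ/2}f_{t+s}.
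\]
Since $P_sf_{t+s}=m$, it follows that
\[
\int_0^t\!\!\int_0^rP_sw_r\,ds\,dr+\int_0^tP_s\tilde w\,ds
\leqslant m\int_0^\infty\big(6e^{-uZ/4}+2e^{-uZ/2}\big)du=\frac{28\,m}Z .
\]
By \eqref{eq:Xi}, the second term of \eqref{eq:stop} contributes at most $C(J+T_2)/(BLH)$.

Now integrate over $H$. Using $\int_1^{2d}dH/H=L$ and \eqref{eq:tail}, we get
\[
T_1+T_2\leqslant\frac CB(J+T_2+\I).
\]
For large $B$ the term $T_2$ on the right is absorbed. By \eqref{eq:Jr}, $T_1\leqslant CJ/B$.

\medskip\noindent\textbf{Step 5: a differential inequality.}
Write $\bar q_r=\int q_r$. Since $P_r(g_r-q_r)=(M-h)f$ and $h\geqslant-d$, \eqref{eq:Aprime} gives
\begin{align}
\int\frac{g_rP_rg_r}f&=\int(Mf_r-\Delta f_r+q_r)(M-h)+\int\frac{g_rP_rq_r}f\nonumber\\
&\leqslant M^2-MA_r-2A_r'+(M+d)\bar q_r+\int\frac{g_rP_rq_r}f .\label{eq:upper}
\end{align}
For a lower bound, let $\ell=P_{r/2}\log f-\log f$. Then $P_{r/2}\psi/\psi\geqslant1+\ell/2$ by Jensen's inequality, and $\ell\geqslant-rd/4$ by \eqref{eq:post}. We use \eqref{eq:sym}, the Cauchy--Schwarz inequality with $\|\psi\|_2=1$, the inequality $v^2\geqslant2Mv-M^2$, and $\int g_r\geqslant M$. These give
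\begin{equation}\label{eq:lower}
\int\frac{g_rP_rg_r}f\geqslant\Big(\int g_r\frac{P_{r/2}\psi}\psi\Big)^2\geqslant M^2+M\int g_r\ell .
\end{equation}
Put $G_s=J_s-A_s=-\int\Delta f_s\log f$, so that $\frac d{ds}\int f_s\log f=G_s/2$. Then
\[
\int g_r\ell\geqslant\int(Mf_r-\Delta f_r)\ell-\frac{rd}4\bar q_r
=-\frac M2\int_{r/2}^rG_s\,ds+G_{r/2}-G_r-\frac{rd}4\bar q_r .
\]
Let $\bar A=\max_{0\leqslant r\leqslant t}|A_r|$. By \eqref{eq:Jr}, $|G_s|\leqslant\bar A+6J$. Comparing \eqref{eq:upper} with \eqref{eq:lower} and using $Mt\leqslant1$, we find
\[
2A_r'\leqslant4M(\bar A+6J)+(M+2d)\bar q_r+\int\frac{g_rP_rq_r}f .
\]
By $Mt\leqslant1/B$, \eqref{eq:tail} and Step 4,
\[
\int_0^t(A_r')_+\,dr\leqslant\frac2B\bar A+\frac CBJ .
\]
If $A_t\geqslant0$, then $\bar A$ is at most the left side, because $A_0=0$. Hence $A\leqslant CJ/B$, and this is trivial if $A_t<0$. Choose $B$ so large that $A\leqslant J/4$. By \eqref{eq:Jr}, $2A-J\leqslant-J/2\leqslant-\I/4$, and \eqref{eq:risk} completes the proof. \qed

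\section*{Proof of Theorem \ref{thm:harm}}
By \eqref{eq:risk}, we need a prior for which
\[
\int m\Lambda>0,\qquad \Lambda=\eta|\nabla\log f|^2+2\Delta\log f .
\]
We first construct an infinite measure and then truncate it. Put
\[
L=\log(2d),\qquad H=\tfrac12\sqrt{dL},\qquad k=\lfloor\eta H/20\rfloor,\qquad p=d-k .
\]
The hypothesis implies $d\geqslant c_1^2L$. Since $t\geqslant\tau/2$, taking $c_1$ large ensures that $d$ is as large as we need, that $p\geqslant\max(3d/4,4H)$, and that $kt\geqslant100L$. Write points as $(x,y)\in\R^k\times\R^p$. By Stirling's formula, the ball of radius $\sqrt j$ in $\R^j$ has volume at least $(2\pi e)^{j/2}/(3\sqrt j)$.

\medskip\noindent\textbf{Step 1: a sparse periodic set.}
We use a random covering argument in the manner of \citet{rogers1957}. Let $V$ be the volume of a ball of radius $\sqrt{p+2H}$ in $\R^p$. Place $N$ independent uniform points on a cubical torus of volume $NV$, with $N$ so large that the ball embeds in the torus. The expected fraction not covered by the balls about these points is $(1-1/N)^N<1/2$. Fix a configuration that covers at least half of the torus, and let $S\subset\R^p$ be its periodic extension. Put $\nu=V\sum_{\xi\in S}\delta_\xi$ and $\rho=\nu*\phi_1$, where $\delta_\xi$ is a unit mass. The periodic function $\rho$ has average one.

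On the covered set,
\begin{equation}\label{eq:rho}
\rho\geqslant V(2\pi)^{-p/2}e^{-p/2-H}\geqslant\frac{(1+2H/p)^{p/2}e^{-H}}{3\sqrt p}\geqslant\frac{e^{-H^2/p}}{3\sqrt p}\geqslant\frac1d .
\end{equation}
The set $E=\{y:\operatorname{dist}(y,S)^2<p+H\}$ occupies a fraction of the torus that is at most $\{(p+H)/(p+2H)\}^{p/2}\leqslant e^{-H/3}$. As in \eqref{eq:post}, $\Delta\rho/\rho\geqslant\operatorname{dist}(y,S)^2-p$. Hence
\begin{equation}\label{eq:laprho}
\Delta\rho/\rho\geqslant H-2d\,\mathbf 1_E .
\end{equation}

\medskip\noindent\textbf{Step 2: three subpopulations.}
Let $s=(|x|^2-k)/2$, $\Omega=\int e^{-s}dx=(2\pi e)^{k/2}$ and $v=3/2+t\in[3/2,2]$. Consider the measure
\[
\mathrm{Leb}_d+b\,N\big(0,(\tfrac12+t)I_k\big)\otimes\mathrm{Leb}_p+d\,\Omega\,\delta_0\otimes\nu .
\]
Its convolutions with $\phi_1$ and $\phi_{1-t}$ are $f=1+F_1+F_2$ and $m=1+m_1+m_2$. We choose $b$ so that
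\[
F_1=d^{-6}e^{-s/v},\qquad F_2=d\,e^{-s}\rho(y),\qquad m_1=Ue^{-2s/3}.
\]
Comparing the two Gaussian densities at $|x|^2=k$ gives
\[
U=d^{-6}\exp\Big(\frac k2\int_{3/2}^v\frac{u-1}{u^2}\,du\Big)\geqslant d^{-6}e^{kt/9}\geqslant d^5 .
\]
In this step and the next, $\int$ means integration over $x\in\R^k$ and averaging over $y$.

Let $\alpha_i=F_i/f$ and $Q=\int m_1\alpha_2$. When $s\leqslant0$ and $y$ is covered, \eqref{eq:rho} gives $F_2\geqslant\max(1,F_1)$, so $\alpha_2\geqslant1/3$. Also $m_1\geqslant U$ there. Therefore
\begin{equation}\label{eq:Q}
Q\geqslant\frac{U\Omega}{18\sqrt k}.
\end{equation}
Since $\alpha_i\leqslant\min(1,F_i)$, we have $\alpha_1\leqslant F_1^{v/3}$ and $\alpha_2\leqslant F_2^{1/3}$. Thus
\begin{equation}\label{eq:alpha}
m_1\alpha_1\leqslant Ud^{-3}e^{-s},\qquad m_1\alpha_2\leqslant U(d\rho)^{1/3}e^{-s}.
\end{equation}

\medskip\noindent\textbf{Step 3: the sign of the excess risk.}
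The function $\log f$ is periodic in $y$, and it decays rapidly in $x$ together with its derivatives. Hence $\int\Delta\log f=0$, and the background contributes $\int\Lambda\geqslant0$. Since $\Lambda\geqslant-2d$, the third subpopulation contributes
\[
\int m_2\Lambda\geqslant-2d^2\Omega\geqslant-2d^{-3}U\Omega .
\]

The function $m_1$ does not depend on $y$, so $\int m_1\Delta_y\log f=0$. Together with \eqref{eq:laprho}, \eqref{eq:alpha} and H\"older's inequality in $y$, this gives
\[
\int m_1|\nabla_y\log f|^2=\int m_1\alpha_2\frac{\Delta\rho}\rho\geqslant HQ-2d^{4/3}e^{-2H/9}\,U\Omega .
\]
In the $x$ variables, integration by parts gives
\begin{align*}
-\int m_1\Delta_x\log f&=\frac23\int m_1|x|^2\Big(\frac{\alpha_1}v+\alpha_2\Big)\\
&\leqslant4kQ+\big(kd^{-3}+2kd^{1/3}e^{-k/2}\big)U\Omega .
\end{align*}
Here we used \eqref{eq:alpha} for $\alpha_1$, and for $\alpha_2$ on $\{|x|^2>4k\}$, together with
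\[
\E[\chi_k^2;\chi_k^2>4k]\leqslant e^{-k}\,\E[\chi_k^2e^{\chi_k^2/4}]=2k\,2^{k/2}e^{-k}\leqslant2ke^{-k/2}.
\]
Recall that $100L\leqslant k\leqslant\eta H/20$. Adding the three contributions and using \eqref{eq:Q},
\[
\int m\Lambda\geqslant(\eta H-8k)Q-O(d^{-2})\,U\Omega\geqslant\Big\{\frac23\sqrt k-O(d^{-2})\Big\}U\Omega>0 .
\]

\medskip\noindent\textbf{Step 4: a proper prior.}
Keep all parameters fixed. Replace the last two subpopulations by the sums of their translates over $T\mathbb Z^k\times\{0\}$. On the cell $\|x\|_\infty\leqslant T/2$, uniformly in $T\geqslant1$, we have $f\geqslant1$, the function $m$ is bounded, and the first two derivatives of $f$ are $O(e^{-c|x|^2})$ for some $c>0$. By dominated convergence, the integral of $m\Lambda$ over this cell, averaged in $y$, tends to the value in Step 3 as $T\to\infty$. For large $T$ we thus have a fully periodic measure for which $m\Lambda$ has integral $D>0$ over a period cell.

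Restrict this measure to a block of $j^d$ cells. Deep inside the block, $m\Lambda$ is uniformly close to its periodic version. The bound \eqref{eq:dom} holds for any finite measure. It shows that the exterior of the block and a boundary layer of any fixed width contribute $O(j^{d-1})$. Hence $\int_{\R^d}m\Lambda=j^d\{D+o(1)\}$, which is positive for large $j$. Normalizing the restricted measure leaves $\Lambda$ unchanged and gives the required prior. \qed

\section*{Proof of Theorem \ref{thm:root}}
We return to the original scale. Let $\psi=\sqrt f$ and $\chi_s=P_s\psi$. Constants here may depend on $\pi$, $d$ and $\tau$.

We first check integrability. Under the law proportional to $\phi_{1+\tau}(\theta-x)\pi(d\theta)$, the mean of $\exp\{|\theta-x|^2/(2+2\tau)\}$ is a constant multiple of $1/f(x)$. Jensen's inequality and the formulas for the derivatives of $f$ then give
\[
|\nabla\psi|^2/\psi+\|\nabla^2\psi\|\leqslant C\psi\log(C/\psi).
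\]
The left side is convex in $(\psi,\nabla\psi,\nabla^2\psi)$ and the right side is concave in $\psi$, so the same bound holds for $\chi_s$. Also $C\geqslant\log\chi_s\geqslant P_s\log\psi\geqslant-C(1+|x|^2)$ for $0\leqslant s\leqslant\tau$. Thus $\log\chi_s$, $|\nabla\log\chi_s|^2$ and $\nabla^2\log\chi_s$ are $O(1+|x|^2)$, which is integrable against $m$.

By the identity of \citet{stein1981}, the rule $x+2\nabla\log\chi_s(x)$ has risk
\[
d+4\int m\,\frac{\Delta\chi_s}{\chi_s}=d+8\,\frac d{ds}\int m\log\chi_s .
\]
We integrate in $s$, a device used by \citet{donsker1975}. Convexity of the loss and Jensen's inequality give
\[
R(\delta_\tau^\circ)-d\leqslant\frac8\tau\int m\log\frac{P_\tau\psi}\psi\leqslant\frac8\tau\log\int\frac m\psi\,P_\tau\psi .
\]
The identity \eqref{eq:sym} does not depend on the scale. With $g=m$ and $s=\tau$ it yields
\[
\|P_{\tau/2}(m/\psi)\|_2^2\leqslant\int\frac{m\,P_\tau m}f=1 .
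\]
By the Cauchy--Schwarz inequality, $\int(m/\psi)P_\tau\psi\leqslant\|P_{\tau/2}\psi\|_2=(\int\psi P_\tau\psi)^{1/2}$. Finally, $\|P_{\tau/2}\psi\|_2<\|\psi\|_2=1$ by Plancherel's theorem. \qed

\section*{Proof of Proposition \ref{prop:limit}}
Condition on $\hat\theta_0=x$. For $k\geqslant1$,
\begin{align*}
m(x)\,\E\,w^*(\hat\theta_k,x)&=\E\,\phi_\tau(\hat\theta_k-x)=f(x),\\
m(x)\,\E[\hat\theta_kw^*(\hat\theta_k,x)]&=\E[\hat\theta_k\phi_\tau(\hat\theta_k-x)]=xf(x)+\tau\nabla f(x).
\end{align*}
All these integrals converge absolutely, so the strong law of large numbers gives both almost sure limits.

For convergence in mean square it suffices to bound $\E|\bar\theta_0-\hat\theta_0|^4$ uniformly in $K$. Let $p_{ij}=\phi_\tau(\hat\theta_i-\hat\theta_j)/\sum_l\phi_\tau(\hat\theta_i-\hat\theta_l)$. By Jensen's inequality and exchangeability,
\[
\E|\bar\theta_0-\hat\theta_0|^4\leqslant\E\sum_jp_{0j}|\hat\theta_j-\hat\theta_0|^4=\E\sum_jp_{j0}|\hat\theta_j-\hat\theta_0|^4 .
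\]
Partition $\R^d$ into unit cubes. If a cube $\mathcal Q$ contains $N$ of the estimates, the denominator of $p_{j0}$ is at least $cN$ for each of them, where $c=c(d,\tau)>0$. The cube therefore contributes at most $c^{-1}\sup_{u\in\mathcal Q}|u-\hat\theta_0|^4\phi_\tau(u-\hat\theta_0)$ to the last sum. The total over all cubes is bounded by a constant that depends only on $d$ and $\tau$.

If $\delta_{\tau,1}=\Theta_0$, then $f/m$ is constant, so $P_\tau m=m$. The characteristic function of $m$ would then vanish away from the origin, which contradicts its continuity. \qed

\section*{Proof of Proposition \ref{prop:risk}}
Finiteness follows from \eqref{eq:dom}, which also justifies Stein's identity:
\[
R(\delta_{\tau,\eta})-d=\eta^2J+2\eta\int m\,\Delta\log f=\eta^2J+2\eta(A-J).
\]
This is \eqref{eq:risk}. For \eqref{eq:J}, use the rescaled notation and a compactly supported prior. By Jensen's inequality and \eqref{eq:post},
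\[
\frac mf=(1+\tau)^{d/2}\big\langle e^{-\tau|z|^2/2}\big\rangle_0\geqslant(1+\tau)^{d/2}e^{-\tau(h+d)/2}.
\]
Integration by parts and \eqref{eq:post} give
\[
\int f|a|^2h=\int|a|^2\Delta f=-2\int f\,a^T(\nabla^2\log f)\,a\leqslant2\I .
\]
So $h$ has mean at most $2$ under the probability density $f|a|^2/\I$. Under the same density, $m/f$ has mean $J/\I$. A second application of Jensen's inequality proves \eqref{eq:J}. \qed

\end{document}
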